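# A Short Proof of Logarithmic Regret for B-KUBE in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

B-KUBE selects workers of unknown ability under a total budget $B$ and a limit on the load of each worker. Rangi and Franceschetti showed that its expected regret is $O(\log B)$ by comparing the number of selections of each worker with a rounded knapsack solution. We give a short, self-contained proof that never identifies an optimal allocation. An exchange argument bounds the loss of a single iteration. Outside a logarithmic expected number of iterations, this loss is at most the width of the selected worker's confidence interval. The resulting bound is explicit, is uniform in the load limits, and allows equally efficient workers.

## KEYWORDS

Multi-Armed Bandits; Bounded Knapsack Problem; Regret Analysis.

## 1 INTRODUCTION

A task master who hires from a crowd must learn the workers' abilities while paying for their work. If each worker accepts only a limited number of tasks, finding the best worker is not enough, because the budget has to be divided among several. The B-KUBE algorithm [10] repeatedly makes an optimistic plan for the remaining budget and carries out one random task of that plan. The main theorem of Rangi and Franceschetti [7, Theorem 4.3] states that its expected regret is $O(\log B)$.

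Their argument solves the fractional knapsack problem, locates the splitting worker at which the budget runs out, and rounds the solution. It bounds each worker's selections in excess of the rounded solution, conditionally on the random number of iterations. The splitting worker is a particular difficulty, since some of its selections are optimal and others are not. Finally, the counts are converted into regret.

We avoid all of these steps by comparing the selected worker with just one other: the most efficient worker that the current plan does not fully use. An exchange argument shows that these comparisons bound the regret along every run. Since the plan is greedy, the selected worker usually has the larger optimistic efficiency of the two, and the standard calculation for an unconstrained bandit finishes the proof. Hoeffding's inequality is the only external result used.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 contains the algorithm and the whole proof. Section 5, which the proof does not need, recovers the selection counts of [7] in a corrected form. Section 6 concludes.

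## 2 PROBLEM FORMULATION

There are $K$ workers. Worker $k$ charges $c_k\ge1$ per task and accepts at most $M_k$ tasks, where $M_k$ is a positive integer that may depend on $B$. Each selection of worker $k$ reveals an independent reward from a fixed distribution on $[0,1]$. Its unknown mean $v_k$ is the worker's *value contribution*, and $e_k=v_k/c_k$ is the worker's *efficiency*. We assume $B\ge\sum_k c_k$. This covers the stochastic bandit model of [7, Section 4].

Let $v^*(B)$ be the optimal value of the bounded knapsack problem

$$
\max\Big\{\sum_k v_kx_k:\ \sum_k c_kx_k\le B,\ \ x_k\in\{0,\dots,M_k\}\Big\}. \tag{1}
$$

An algorithm that selects workers $i(1),\dots,i(N)$ has expected regret

$$
R(B)=v^*(B)-\mathbb E\sum_{n=1}^N v_{i(n)}.
$$

The number of iterations $N$ is random, and $N\le B$. We write $C_{\max}$ and $C_{\min}$ for the largest and smallest cost, and $\rho=C_{\max}/C_{\min}$. Logarithms are natural.

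Hoeffding's inequality [4] says that the average of $t$ independent $[0,1]$-valued random variables differs from its expectation by more than $a>0$ with probability at most $2\exp(-2ta^2)$.

## 3 RELATED WORK

Auer et al. introduced the confidence bounds used by B-KUBE [1], and our treatment of them is the standard one. Tran-Thanh et al. analyzed KUBE, which has costs and a budget but no load limits [9]. They bound selection counts given $N$, deduce a lower bound on $\mathbb EN$, and combine the two. The harmonic sum in our Lemma 4.2 is their idea [9, Lemmas 4 and 5], which we apply without conditioning on $N$.

B-KUBE was proposed in [10] and analyzed in [7]. The proofs in [7] are deferred to a longer manuscript that we were unable to consult. Our comparison therefore rests on the outline in [7, Section 4] and on the analysis of KUBE that it extends. We know of no other proof for B-KUBE.

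Logarithmic regret is also known for other algorithms in related models. Slivkins treats a time horizon with a separate budget for each arm [8]. Flajolet and Jaillet [3] and Li et al. [6] treat bandits with several knapsack constraints.

Tracking the optimal value of the remaining problem, and paying for each step that departs from it, is the compensated coupling of Vera and Banerjee [11]. Vera et al. apply it to linear relaxations, noting that an action contained in an optimal solution loses nothing and that other actions lose a bounded amount [12, Lemma 1 and Example 2]. Our Lemma 4.1 is an estimate of this kind. The contribution here is to express the loss through the workers that B-KUBE's own plan does not fully use, so that the greedy order controls it directly.

## 4 WORKERS' SELECTION

Before iteration $n$, let $B_n$ be the remaining budget. Let $t_k$ be the number of past selections of worker $k$, let $m_k=M_k-t_k$ be its remaining load, and let $\hat v_k$ be its average observed reward. We suppress the dependence of these three quantities on $n$.

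B-KUBE first selects each worker once. Then, as long as some worker has $m_k>0$ and $c_k\le B_n$, it does the following.

1. It computes $\hat w_k=\hat v_k+\sqrt{2\log n/t_k}$ for every $k$.
2. It scans the workers in decreasing order of $\hat w_k/c_k$, breaking ties arbitrarily. It allots $\min\{m_k,\lfloor b/c_k\rfloor\}$ tasks to worker $k$, where $b$ is the part of $B_n$ not yet allotted. We call the result the *plan*.
3. It draws one task of the plan uniformly at random and selects the corresponding worker $i(n)$.

Call worker $k$ *saturated* if the plan contains all of its $m_k$ remaining tasks. In the first $K$ iterations, no worker is considered saturated. Define

$$
\mu_n=\max\{e_k:\ k=i(n)\text{ or }k\text{ is unsaturated}\},
\qquad
\ell_n=c_{i(n)}\,\mu_n-v_{i(n)}.
$$

We call $\ell_n$ the *loss* of iteration $n$. Since $e_{i(n)}\le\mu_n\le1/C_{\min}$, we have $0\le\ell_n\le\rho$. The first lemma is deterministic and shows that the losses bound the regret.

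**Lemma 4.1.** *In every run,*

$$
v^*(B)-\sum_{n=1}^N v_{i(n)}\le 1+\sum_{n=1}^N\ell_n .
$$

*Proof.* Let $V_n$ be the maximum of $\sum_k v_kx_k$ over real vectors with $0\le x_k\le m_k$ and $\sum_k c_kx_k\le B_n$. Then $V_1\ge v^*(B)$. At termination, every worker with tasks left costs more than the remaining budget. This forces $\sum_kx_k\le1$, so $V_{N+1}\le1$. By telescoping, it suffices to prove

$$
V_n-V_{n+1}\le c_j\mu_n,\qquad j=i(n). \tag{2}
$$

Let $H=\{k:e_k>\mu_n\}$. Then

$$
\sum_{k\in H}c_km_k\le B_n-c_j. \tag{3}
$$

Indeed, for $n\le K$ the set $H$ is empty. For $n>K$, the plan pays for all remaining tasks of $H$ and for a task of $j\notin H$.

Take $x$ attaining $V_n$, and replace $x_j$ by $\min\{x_j,m_j-1\}$. If the cost of $x$ still exceeds $B_n-c_j$, decrease coordinates outside $H$ until it equals $B_n-c_j$. This is possible by (3). The new vector is feasible for $V_{n+1}$. We have removed a total cost of at most $c_j$, all from workers of efficiency at most $\mu_n$. This proves (2). ∎

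Call an iteration $n>K$ *regular* if

- **(a)** $|\hat v_k-v_k|\le\sqrt{2\log n/t_k}$ for every $k$, and
- **(b)** no unsaturated worker comes before $i(n)$ in the scan.

Suppose a regular iteration selects $j$. If $k=j$ or $k$ is unsaturated, then $e_k\le\hat w_k/c_k\le\hat w_j/c_j$, by (a) and (b) respectively. Hence $\mu_n\le\hat w_j/c_j$, and (a) gives

$$
\ell_n\le\hat w_j-v_j\le\sqrt{8\log n/t_j}. \tag{4}
$$

The second lemma shows that nearly all iterations are regular.

**Lemma 4.2.** *The expected number of iterations $n>K$ that are not regular is at most $2+\rho^2\,\mathbb E\log N$.*

*Proof.* Regard each worker's sequence of rewards as drawn in advance. By Hoeffding's inequality and a union bound over $k$ and the at most $n$ values of $t_k$, the probability that iteration $n$ occurs and violates (a) is at most $Kn\cdot2n^{-4}$. These probabilities sum to at most $\sum_{n>K}2Kn^{-3}\le1/K\le1$.

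For (b), suppose the plan has $P$ tasks, of which $Z$ belong to workers after the first unsaturated one. Put $Z=0$ if all workers are saturated. Given the history and the plan, (b) fails with probability $p_n=Z/P$. Whether iteration $n$ occurs is known before its draw, so the expected number of failures is $\mathbb E\sum_{n=K+1}^Np_n$.

Suppose $Z\ge1$. The scan leaves less than $C_{\max}$ after the first unsaturated worker, since otherwise that worker would receive another task. Thus $Z<\rho$. Also, $B_n$ pays for iterations $n,\dots,N$, so

$$
(N-n+1)C_{\min}\le B_n<(P-Z)C_{\max}+C_{\max}\le PC_{\max}.
$$

Therefore $p_n\le\rho^2/(N-n+1)$ in every run, and this is trivial if $Z=0$. Bounding the last term by $1$ instead, we get

$$
\sum_{n=K+1}^Np_n\le1+\rho^2\sum_{r=2}^N\frac1r\le1+\rho^2\log N .
$$

Adding the bounds for (a) and (b) proves the lemma. ∎

For each worker $j$, define the gap

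$$
\Delta_j=\min\{c_j(e_k-e_j):\ e_k>e_j\},
$$

with $\Delta_j=\infty$ if no worker is more efficient than $j$. The gaps are positive even when efficiencies coincide, and they depend on neither the budget nor the load limits.

**Theorem 4.3.** *The expected regret of B-KUBE satisfies*

$$
R(B)\le\Big(\rho^3+\sum_{j=1}^K\frac{16}{\Delta_j}\Big)\log B+(K+2)\rho+1 .
$$

*In particular, $R(B)=O(\log B)$ uniformly in $M_1,\dots,M_K$.*

*Proof.* Consider the regular iterations that select $j$ and have positive loss. By definition, each such loss is at least $\Delta_j$, so (4) gives $t_j\le T_j:=8\log B/\Delta_j^2$. These iterations have distinct values of $t_j\ge1$. By (4) again, their total loss is at most

$$
\sum_{1\le t\le T_j}\sqrt{\frac{8\log B}{t}}\le2\sqrt{8T_j\log B}=\frac{16\log B}{\Delta_j}.
$$

By Lemma 4.2, the initial and non-regular iterations number at most $K+2+\rho^2\log B$ in expectation, and each loses at most $\rho$. Now apply Lemma 4.1. ∎

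As noted in [7], the logarithmic order is optimal. With $c_k=1$ and $M_k=B$, the model is the classical bandit problem, to which the lower bound of Lai and Robbins applies [5].

## 5 EXCESS SELECTIONS OF WORKERS

Selection counts played no part above, but they also follow from (4) and Lemma 4.2. We derive them to show that the dependence on the instance in [7] is retained.

If $B\ge\sum_kc_kM_k$, every task is performed and the regret is zero. Otherwise, label the workers so that $e_1\ge\dots\ge e_K$. Let $s$ be the first index with $\sum_{k\le s}c_kM_k>B$. Put $x_k^*=M_k$ for $k<s$ and $x_k^*=0$ for $k>s$, and choose $x_s^*$ so that $\sum_kc_kx_k^*=B$. Let

$$
\delta=\min\{e_{s-1}-e_s,\ e_s-e_{s+1}\},
$$

where an undefined term is read as $\infty$. In the notation of [7], $\delta=\min\{d_s,Q_{\min}\}$. Let $N_k$ be the total number of selections of worker $k$, and let $X_k=(N_k-\lfloor x_k^*\rfloor)^+$ be its excess.

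**Theorem 5.1.** *If $\delta>0$, then for every $k$,*

$$
\mathbb EX_k\le\Big(\frac8{\delta^2}+\rho^2\Big)\mathbb E\log N+3 .
$$

*Proof.* We may assume $k\ge s$, since otherwise $X_k=0$. Suppose a regular iteration selects $k$ when $t_k\ge\lfloor x_k^*\rfloor$. The past selections and the plan together cost at most $B$. They give $k$ more than $x_k^*$ tasks, and they give every saturated worker its full load. So if $k>s$, one of the workers $1,\dots,s$ is unsaturated, and if $k=s$, one of $1,\dots,s-1$ is.

In both cases $\ell_n\ge c_k\delta\ge\delta$, and (4) gives $1\le t_k\le8\log N/\delta^2$. There are thus at most $8\log N/\delta^2$ such iterations. Add the initial selection of $k$ and the iterations counted in Lemma 4.2. ∎

The vector $x^*$ solves the linear relaxation of (1) [2]. Since $v_k\le c_k$,

$$
v^*(B)-\sum_kv_kN_k\le\sum_kc_k(x_k^*-N_k)^+=B_{N+1}+\sum_kc_k(N_k-x_k^*)^+ .
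$$

Some worker has tasks left at termination, so $B_{N+1}<C_{\max}$. Hence $R(B)\le C_{\max}+\sum_{k\ge s}c_k\,\mathbb EX_k$. This is an $O(\log B)$ bound that involves only the two gaps at the splitting worker.

Theorem 5.1 is the averaged form of [7, Theorem 4.2], with the same leading constant. That statement bounds $\mathbb E[X_k\mid N]$, and the following example shows that it cannot hold for every value of $N$.

Take an integer $B\ge5$, costs $(1,1,2)$ and limits $(1,B,B)$. Worker 1 always yields $1$, worker 2 yields a fair bit, and worker 3 always yields $1/2$. Then $s=2$ and $\delta=1/4$. The whole budget is always spent, so $X_3=B-N$ and $\mathbb E[X_3\mid N]=X_3$.

With positive probability, worker 2 yields only zeros and worker 3 is drawn whenever it is in the plan. On this event, once $t_2>32\log B$, we have $\hat w_2/c_2<1/4<\hat w_3/c_3$. From then on, worker 3 is selected whenever $B_n\ge2$. Thus $N_2\le32\log B+2$ and $X_3\ge(B-3)/2-16\log B$, which is not $O(\log N)$. The example concerns only the conditional statement and does not affect the regret theorem.

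## 6 CONCLUSION

The logarithmic regret of B-KUBE follows from one exchange inequality, Hoeffding's inequality and a harmonic sum. The proof needs no description of the optimal allocation and no conditioning on the length of the run. Lemma 4.1 uses only that each selection after initialization belongs to a feasible plan, and that the run continues while a selection is possible. It therefore applies equally to selection policies that build their plans from other estimates of the workers' ability.
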